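# The number of exact or inexact projections needed to determine a Generalized Cauchy Point in trust region algorithms with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sartenaer showed that Armijo-type backtracking yields a Generalized Cauchy Point in finitely many steps for two classes of trust region methods, based on exact and on inexact projections. We determine the worst-case number of projections needed, up to an additive constant. Let $\kappa$ be a scaled upper bound on the curvature of the model. If the curvature bound is known, $\log_2\ln\kappa+O(1)$ projections suffice in both classes. This requires a step-size ratio below one in the first class, and projections slightly more accurate than the point sought in the second. Without knowledge of the bound, a lower-order term is added. A matching lower bound holds for convex quadratic models in three variables, even for randomized methods that know the model and can solve any convex program over the feasible set exactly. Finally, suppose that the curvature bound is known and that the second Goldstein condition is replaced by the model decrease it guarantees. Then $\frac12\log_2\ln\kappa+O(1)$ inexact projections suffice, and this is optimal for deterministic methods in the $\ell_\infty$-norm.

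**Keywords:** convex constraints, trust region method, Generalized Cauchy Point, Armijo rule, oracle complexity.

## 1 Introduction

A trust region method for minimizing a smooth function over a closed convex set $X\subseteq\mathbf R^n$ owes its global convergence to the *Generalized Cauchy Point* (GCP). This is a feasible point, obtained from first order information, at which the current model has decreased enough. Its computation descends from the projected searches of Bertsekas [2] and of Calamai and Moré [4]. In the algorithms of Toint [16] and Moré [11], the GCP lies on the projected gradient path. Conn, Gould, Sartenaer and Toint [7] use only *inexact projections*, that is, steps which achieve a fixed fraction of the best linearized decrease within a ball. Both approaches define the GCP by two inequalities of Goldstein type.

Sartenaer [15] proposed Armijo-type rules for the classes of [16] and [7]. Theorems 2, 4 and 5 of [15] state that these rules stop after finitely many trials and produce a GCP. Each trial costs one projection, and the number of trials can grow like $\ln\kappa$, where $\kappa$ is the scaled curvature defined in Sections 2 and 3. In the inexact case a second search follows, which needs further access to $X$. As projections are often the dominant expense, it is natural to ask how many are really necessary.

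Later work has addressed neighbouring questions. The complexity analysis of Cartis, Gould and Toint [5] counts evaluations of the objective and treats the constraints as free. For unconstrained line searches, Oliveira and Takahashi [13] replace backtracking by bisection on a logarithmic scale and obtain a doubly logarithmic number of function values. Neumaier and Kimiaei [12] use a similar device in a Goldstein-type search. Richtárik, Gruntkowska and Li [14] backtrack on the radius of an exactly solved linearized subproblem, with rates that count accepted steps only. Kolzenburg and Richtárik [10] count all such subproblems over a complete run, for convex objectives with quadratic growth. Hamaguchi, Marumo and Takeda [9] show that a complete deterministic run may need $\Omega(\epsilon^{-2})$ projections to reach $\epsilon$-stationarity, even for a known objective, in a dimension that grows with $1/\epsilon$. We know of no earlier lower bound on the number of projections needed for one GCP.

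In this paper we replace the finiteness results of [15] by upper and lower bounds that agree up to an additive constant when a curvature bound is known. Only accesses to $X$ are counted. Lower bounds for line searches say nothing in this setting, because the model is known and, without constraints, the cost would be zero. There are three main results.

First, $\log_2\ln\kappa+O(1)$ inexact projections, with no other access to $X$, give a GCP of any accuracy $\mu_3$ below the accuracy $\mu$ of the projections (Theorem 5). We show by an example that the algorithm of [15] also needs $\mu_3<\mu$. Second, $\log_2\ln\kappa-O(1)$ accesses are necessary in both classes, even if each access solves an arbitrary convex program over $X$ exactly (Theorem 9). In the worst case, exact projections thus save only a bounded number of calls over inexact ones of fixed accuracy. Third, we consider the model decrease alone. With a known curvature bound, $N$ inexact projections after the initial one secure a fraction of order $\kappa^{-4^{-N}}$ of the best decrease which that bound certifies (Theorem 11). In the $\ell_\infty$-norm, no deterministic method improves this order (Theorem 12). Asymptotically, the second Goldstein condition therefore doubles the worst-case cost.

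Section 2 treats exact projections. Section 3 recalls the class based on inexact projections, and Section 4 gives and analyzes a new rule for it. The lower bound for both classes is proved in Section 5. Section 6 studies the Armijo condition on its own, and Section 7 concludes.

## 2 A fast Armijo-type rule for the class using exact projections

We consider a single trust region iteration and omit its index. We are given $x\in X$, a radius $\Delta>0$, a norm $\|\cdot\|$ and constants

$$0<\mu_1<\mu_2<1,\qquad 0<\mu_3\le1,\qquad 0<\nu_3<\nu_1,\qquad 0<\nu_2\le1,\qquad \nu_4>0 .$$

A step $s$ is *feasible* if $x+s\in X$. The model $m$ is continuous on the ball of radius $\nu_1\Delta$ around $x$ and differentiable at $x$, with gradient $g$. We write

$$a(s)=-\langle g,s\rangle,\qquad r(s)=m(x+s)-m(x)-\langle g,s\rangle .$$

The Armijo condition $m(x+s)\le m(x)+\mu_1\langle g,s\rangle$ then reads

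$$r(s)\le(1-\mu_1)\,a(s),\tag{2.1}$$

and the second Goldstein condition $m(x+s)\ge m(x)+\mu_2\langle g,s\rangle$ reads

$$r(s)\ge(1-\mu_2)\,a(s).\tag{2.2}$$

For $t>0$, let

$$\alpha(t)=\max\{a(s): s\text{ feasible},\ \|s\|\le t\}.$$

We always assume that $x$ is not critical, that is, $\alpha(1)>0$. A number $L>0$ is a *curvature bound* if

$$r(s)\le\tfrac12L\|s\|^2\quad\text{for all feasible }s\text{ with }\|s\|\le\nu_1\Delta .\tag{2.3}$$

Any positive Lipschitz constant of $\nabla m$ is one. All $O(1)$ terms refer to large scaled curvature, and depend only on the constants $\mu_i$, $\nu_i$ and on the accuracy $\mu$ introduced in Section 3.

In the class of [16], which we call the *first class*, the norm is Euclidean and $d(\theta)=P_X(x-\theta g)-x$, where $P_X$ is the projection onto $X$. The point $x+d(\theta^A)$ is a GCP if $d(\theta^A)$ satisfies (2.1), has norm at most $\nu_1\Delta$, and

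$$\theta^A\ge\theta_0:=\min\{\nu_3\Delta/\|g\|,\nu_4\}\qquad\text{or}\qquad\theta^A\ge\nu_2\theta^B,\tag{2.4}$$

where $\theta^B>0$ is such that $d(\theta^B)$ satisfies (2.2). The scaled curvature for this class is $\kappa_1=L\theta_0$.

We begin with some standard facts.

**Lemma 1**

1. *In any norm, $\alpha$ is positive and nondecreasing, and $\alpha(t)/t$ is nonincreasing. In particular $\alpha$ is continuous.*
2. *In the Euclidean norm and for $\theta>0$, the step $d(\theta)$ maximizes $a(s)-\|s\|^2/(2\theta)$ over feasible steps, and*
$$0<\|d(\theta)\|\le\theta\|g\|,\qquad a(d(\theta))=\alpha(\|d(\theta)\|)\ge\|d(\theta)\|^2/\theta .$$
3. *In the Euclidean norm, $\|d(\theta)\|$ is nondecreasing and $\|d(\theta)\|/\theta$ is nonincreasing.*

**Proof.** The first item holds because $\alpha(1)>0$ and because $\lambda s$ is feasible whenever $s$ is feasible and $\lambda\in[0,1]$.

The maximizing property follows by expanding $\|s+\theta g\|^2$. A short multiple of a feasible descent step makes the maximized function positive, so $d(\theta)\ne0$. Comparison with feasible steps of no greater norm gives $a(d(\theta))=\alpha(\|d(\theta)\|)$. Comparison with $\lambda d(\theta)$ as $\lambda\uparrow1$ gives $a(d(\theta))\ge\|d(\theta)\|^2/\theta$, and hence $\|d(\theta)\|\le\theta\|g\|$.

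The two statements of the third item are in [16, Lemma 4] and [4, Lemma 2.2]. □

Backtracking visits the exponents $j=0,1,2,\dots$ in turn. It is enough, however, to find any successful exponent whose predecessor fails. The first part of the next lemma is the bisection used in [13], and the second is the unbounded search of Bentley and Yao [1]. No monotonicity is required.

**Lemma 2** *Suppose that a test on the non-negative integers succeeds for all $j\ge J$, where $J\ge2$ is an integer. One can find a $j$ which has passed the test, and such that either $j=0$ or $j-1$ has failed it, using at most*

$$\lceil\log_2J\rceil+2\tag{2.5}$$

*tests if $J$ is known after the test of $0$, and at most*

$$\log_2J+2\log_2\log_2J+4\tag{2.6}$$

*tests otherwise. No integer is tested twice.*

**Proof.** Test $0$ and stop if it succeeds. If $J$ is known, test $J$ and bisect $[0,J]$, always keeping a failure at the left end and a success at the right end. This gives (2.5).

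If $J$ is unknown, test $1$ and then $2$, stopping at a success. Next test $2^{2^i}$ for $i=1,2,\dots$ until the first success. At that moment $i+3$ tests have been made, and $i-1<\log_2\log_2J$ because $2^{2^{i-1}}$ failed. Bisection on $e\in[2^{i-1},2^i]$ finds, in $i-1$ tests, an $e$ such that $2^{e-1}$ fails and $2^e$ succeeds. Bisection on $[2^{e-1},2^e]$ then takes $e-1<\log_2J$ tests. The total is at most (2.6). □

**Algorithm 1**

Apply Lemma 2 to the test "$d(\theta_0\nu_2^j)$ satisfies (2.1)", and return $x+d(\theta_0\nu_2^j)$ for the resulting $j$.

**Theorem 3** *Assume that $\nu_2<1$ and that $L$ is a curvature bound. Then Algorithm 1 returns a GCP of the first class. The number of projections is at most (2.5) if $L$ is known, and at most (2.6) otherwise, where*

$$J=\max\left\{2,\left\lceil\frac{\ln\big(\kappa_1/(2(1-\mu_1))\big)}{\ln(1/\nu_2)}\right\rceil\right\}.$$

**Proof.** For $\theta\le\theta_0$, Lemma 1 gives $\|d(\theta)\|\le\nu_1\Delta$, and then $r(d(\theta))\le\frac12L\theta\,a(d(\theta))$. The test therefore succeeds for all $j\ge J$. If the search returns $j=0$, the first alternative in (2.4) holds. Otherwise $d(\theta_0\nu_2^{j-1})$ violates (2.1) and hence satisfies (2.2), so that the second alternative holds. □

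This theorem simply combines [13] with the argument of [15, Theorem 2]. Its optimality will follow from Section 5.

## 3 The class using inexact projections

In the class of [7], which we call the *second class*, the norm is arbitrary. The point $x+s$ is a GCP if

$$s\text{ is feasible},\qquad\|s\|\le\nu_1\Delta,\qquad s\text{ satisfies (2.1)},\tag{3.1}$$

and if, for some positive $t\ge\|s\|$,

$$a(s)\ge\mu_3\,\alpha(t)\tag{3.2}$$

and

$$t\ge\min\{\nu_3\Delta,\nu_4\}\qquad\text{or}\qquad s\text{ satisfies (2.2)}.\tag{3.3}$$

An *inexact projection* of radius $t>0$ and accuracy $\mu\in(0,1]$ is any feasible step $s(t)$ with

$$\|s(t)\|\le t,\qquad a(s(t))\ge\mu\,\alpha(t).\tag{3.4}$$

No relation is assumed between the steps obtained for different radii. As in [15], the search starts from a radius $\gamma\in[\min\{\nu_3\Delta,\nu_4\},\nu_1\Delta]$. The scaled curvature for this class is

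$$\kappa=L\gamma^2/\alpha(\gamma).$$

For fixed $L$ and $\gamma$, it tends to infinity as the criticality measure $\alpha(1)$ tends to zero.

The GCP$_{\mathcal A}$ Algorithm of [15] computes $s(\gamma\beta^j)$ for $j=0,1,\dots$ until (2.1) holds, where $\beta\in(0,1)$. Already for $X=\mathbf R$, $m(x+s)=-s+\frac12Ls^2$ and $s(t)=t$, this takes at least $\ln(\kappa/2)/\ln(1/\beta)$ projections. Let $s^l$ be the last step computed and $s^u$ the one before. If (3.3) fails for $s^l$, the algorithm returns a step satisfying (2.1) and (2.2) on a *restricted path*. This path is obtained from the broken line through $s^l$, $\max\{1,\|s^u\|/\|s^l\|\}s^l$ and $s^u$ by shortening each infeasible step until it becomes feasible.

Theorem 5 of [15] is stated with $\mu_3=\mu$. The following example shows that, for every $\mu$ and $\beta$, it has to be read with a smaller $\mu_3$.

**Example.** Use the $\ell_\infty$-norm on $\mathbf R^3$, with $x=0$ and $s=(u,v,w)$. Let $h=\sqrt\beta$ and $\gamma=\min\{\nu_3\Delta,\nu_4\}$, and let $X$ be the convex hull of

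$$0,\qquad s^l=\gamma(h^2,\mu h^2,0),\qquad s^u=\gamma(1,\mu h,0),\qquad \gamma(h,h,h).$$

Take $m(s)=-v+M(\mu u-v)^2$, with $M$ so large that $s^u$ violates (2.1). Then $a(s)=v$, $\|s\|=u$ on $X$, and $\alpha(t)=\min\{t,\gamma h\}$. Thus $s(\gamma)=s^u$ and $s(\beta\gamma)=s^l$ satisfy (3.4). Since $r(s^l)=0$, the restricted path is used. It lies in the triangle $X\cap\{w=0\}$.

On this triangle $v\le\mu u$, with equality only on $[0,s^l]$, and $v\le\mu\gamma h$, with equality only at $s^u$. Hence the only steps in it that satisfy (3.2) with $\mu_3=\mu$ are $s^u$, which violates (2.1), and the nonzero steps of $[0,s^l]$, which violate (2.2). The returned step is none of these.

## 4 A fast Armijo-type rule for the class of Section 3

We assume that $\mu_3<\mu$ and set

$$\beta=\left(\frac{\mu_3}{2\mu-\mu_3}\right)^2,\qquad\text{so that}\qquad\mu_3=\frac{2\sqrt\beta}{1+\sqrt\beta}\,\mu .\tag{4.1}$$

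**Algorithm 2**

**Step 1: find a bracket.** Apply Lemma 2 to the test "$s(\gamma\beta^j)$ satisfies (2.1)". For the resulting $j$, set $s^l=s(\gamma\beta^j)$.

**Step 2: test the shorter step.** If $j=0$ or if $s^l$ satisfies (2.2), return $x+s^l$.

**Step 3: search the chord.** Set $s^u=s(\gamma\beta^{j-1})$. Bisect the segment $[s^l,s^u]$, keeping one end that violates (2.2) and one that violates (2.1), until a midpoint $s$ satisfies both conditions. Return $x+s$.

Both ends of the chord were computed in Step 1, and its points are feasible by convexity. Step 3 therefore needs no access to $X$. The next lemma controls the accuracy along the chord.

**Lemma 4** *Let $\tau>0$ and $\lambda\in[0,1]$, and set $s=(1-\lambda)s(\beta\tau)+\lambda s(\tau)$ and $t=(1-\lambda)\beta\tau+\lambda\tau$. Then $\|s\|\le t$ and $a(s)\ge\mu_3\alpha(t)$.*

**Proof.** The first claim is the triangle inequality. Put $y=t/\tau\in[\beta,1]$, so that $\lambda=(y-\beta)/(1-\beta)$. Lemma 1 gives $\alpha(\beta\tau)\ge(\beta/y)\alpha(t)$ and $\alpha(\tau)\ge\alpha(t)$. Hence

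$$\frac{a(s)}{\mu\,\alpha(t)}\ge(1-\lambda)\frac\beta y+\lambda=\frac{y+\beta/y-2\beta}{1-\beta}\ge\frac{2\sqrt\beta-2\beta}{1-\beta}=\frac{2\sqrt\beta}{1+\sqrt\beta},$$

and (4.1) concludes the proof. □

Every step on the restricted path is a multiple, by a factor at least one, of a step on the chord. As $\alpha(t)/t$ is nonincreasing, Lemma 4 also shows that the output of the GCP$_{\mathcal A}$ Algorithm satisfies (3.2) with the constant (4.1).

**Theorem 5** *Assume that $\mu_3<\mu$. Then Algorithm 2 terminates and returns a GCP of the second class, whether or not a curvature bound exists. If $L$ is a curvature bound, the number of inexact projections is at most (2.5) when $L$ is known, and at most (2.6) otherwise, where*

$$J=\max\left\{2,\left\lceil\frac{\ln\big(\kappa/(2(1-\mu_1)\mu^2)\big)}{\ln(1/\beta)}\right\rceil\right\}.$$

*These bounds are $\log_2\ln\kappa+O(1)$ and $\log_2\ln\kappa+2\log_2\ln\ln\kappa+O(1)$, respectively.*

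**Proof.** Let $a_0=a(s(\gamma))$, so that $\mu\alpha(\gamma)\le a_0\le\alpha(\gamma)$. By (3.4) and Lemma 1,

$$a(s(t))\ge\mu a_0t/\gamma\qquad(0<t\le\gamma).\tag{4.2}$$

Differentiability at $x$ gives $\sup_{\|s\|\le t}r(s)=o(t)$. The test therefore succeeds for all large $j$, and Step 1 is finite.

If (2.3) holds, then (4.2) shows that the test succeeds whenever

$$\beta^j\le\frac{2(1-\mu_1)\mu a_0}{L\gamma^2}.$$

The right-hand side is at least $2(1-\mu_1)\mu^2/\kappa$. When $L$ is known, it can be computed after the test of $j=0$, which provides a valid threshold not exceeding $J$. Lemma 2 now gives both counts.

If the algorithm stops in Step 2, then (3.1)–(3.3) hold with $t=\gamma\beta^j$. In Step 3, the ratio $r/a$ is continuous on the chord. It is below $1-\mu_2$ at one end of the current segment and above $1-\mu_1$ at the other. An infinite bisection would converge to a step with $1-\mu_1\le r/a\le1-\mu_2$, which contradicts $\mu_1<\mu_2$. Step 3 thus ends with a feasible step of norm at most $\gamma$ that satisfies (2.1) and (2.2). Lemma 4 supplies (3.2). □

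The loss of accuracy can be made small at little cost. If $\mu_3=(1-\epsilon)\mu$, then $\ln(1/\beta)\ge4\epsilon$, so the bound (2.5) grows only like $\log_2(1/\epsilon)$ as $\epsilon\to0$.

## 5 A lower bound for both classes

We now give the method much stronger access to the feasible set. Let $x=0$, let the norm be Euclidean, and let $X\subset\mathbf R^3$ be compact. A *convex query* is a finite list of convex functions $\Phi_1,\dots,\Phi_p:\mathbf R^3\to\mathbf R$. Its *answer* is the point of $X$ that minimizes $(\Phi_1,\dots,\Phi_p,\|\cdot\|^2)$ in lexicographic order.

One query can project any point onto $X$, in any norm. By taking for $\Phi_1$ the distance to a ball or to a segment, one query can also compute $s(t)$ with $\mu=1$, minimize a convex model over the feasible part of the trust region, or shorten a step until it is feasible.

The idea is to hide a length scale $\sigma$ in $X$. Steps satisfying (3.2) will see too little curvature for (2.2) well below this scale, and too much for (2.1) well above it. Chords joining very different scales will pass through a region common to all the sets. This will prevent a convex query from revealing more than a comparison with $\sigma$.

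Define the constants

$$b=\mu_3/8,\qquad L=b^{-3},\qquad\omega=(1-\mu_2)b^4,\qquad R=(2/\omega)^8,\qquad\Lambda=R^4/\nu_2 .$$

For an integer $J\ge1$, put $\Sigma=\{\Lambda,\Lambda^2,\dots,\Lambda^J\}$, $U=\Lambda^{J+1}$ and $\Delta=U^2/\nu_3$. With $s=(u,v,w)$, the model is

$$m(s)=-v+\tfrac12Lw^2,$$

so that $a(s)=v$, $r(s)=\frac12Lw^2$ and $\|g\|=1$. Until the proof of Theorem 9 we disregard $\nu_4$, so that the thresholds in (2.4) and (3.3) both equal $U^2$. A rescaling will justify this.

Let $\varphi(u)=\min\{u,u^{1/2}\}$ and $\psi(u)=\min\{u,u^{1/4}\}$, and consider the compact convex set

$$K=\{s:\ 0\le u\le U,\ \ 0\le v\le\varphi(u),\ \ 0\le w\le\psi(u)\}.$$

On $K$ we have $u\le\|s\|\le\sqrt3\,u$. For $\tau>0$, introduce the linear inequalities

$$w\le\omega\,\tau^{1/4}\,(1+u/\tau),\tag{5.1}$$

$$w\ge\sqrt b\;\tau^{1/4}\big(v/\sqrt\tau-b\,(1+u/\tau)\big).\tag{5.2}$$

For $\sigma\in\Sigma$, let $X_\sigma$ consist of the points of $K$ that satisfy (5.1) for all $\tau\le\sigma$ and (5.2) for all $\tau\ge\sigma$. This set is compact and convex, and contains $0$. Let $K^-$ consist of the points of $K$ that satisfy (5.1) for all $\tau>0$, and $K^+$ of those that satisfy (5.2) for all $\tau>0$.

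**Lemma 6** *Let $\sigma\in\Sigma$.*

1. *$X_\sigma$ coincides with $K^-$ on $\{u\le\sigma/R\}$, and with $K^+$ on $\{u\ge R\sigma\}$.*
2. *$X_\sigma$ contains $(u,\varphi(u),0)$ for $0\le u\le\sigma/R$, and $(u,\varphi(u),\psi(u))$ for $R\sigma\le u\le U$. In particular, $0$ is not critical.*
3. *If $s_1,s_2\in K$ are distinct and their first coordinates satisfy $Ru_1\le u_2$, then some point strictly between them lies in $X_\sigma$.*

**Proof.** Write $y=u/\tau$. If a point of $K$ violates (5.1), then $y^{1/4}>\omega(1+y)$, and so $\omega^4<y<\omega^{-4/3}$. If it violates (5.2), then $y^{1/2}>b(1+y)$, and so $b^2<y<b^{-2}$. Both inequalities therefore hold on $K$ unless $1/R<y<R$. This proves the first item.

The point $(u,\varphi(u),0)$ clearly lies in $K^-$. For $u\ge1$, inequality (5.2) at $(u,u^{1/2},u^{1/4})$ becomes

$$y^{1/4}\ge\sqrt b\,(y^{1/2}-b-by).$$

The right-hand side is negative if $y\ge b^{-2}$, and is at most $\sqrt b\,y^{1/2}\le y^{1/4}$ otherwise. This point is thus in $K^+$, and the second item follows from the first.

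For the third item, let $\lambda=R^{-1/2}=(\omega/2)^4$ and $s=(1-\lambda)s_1+\lambda s_2\in K$. Since $u_1\le\lambda^2u_2$ and $u\ge\lambda u_2$, we have

$$v\le u_1^{1/2}+\lambda u_2^{1/2}\le2\lambda u_2^{1/2}\le2\lambda^{1/2}u^{1/2}\le b\,u^{1/2},$$

$$w\le u_1^{1/4}+\lambda u_2^{1/4}\le2\lambda^{1/2}u_2^{1/4}\le2\lambda^{1/4}u^{1/4}=\omega\,u^{1/4}.$$

Both $y^{1/4}$ and $y^{1/2}$ are at most $1+y$. Hence $s$ satisfies (5.1) and (5.2) for every $\tau>0$. □

We next show that a GCP reveals $\sigma$.

**Lemma 7** *Every GCP of either class for $X_\sigma$ satisfies*

$$\frac{\nu_2\sigma}{2R}<u<2R\sigma .\tag{5.3}$$

*Consequently, no point is a GCP for two different sets $X_\sigma$.*

**Proof.** Call $s\in X_\sigma$ *efficient* if $s\ne0$ and $v\ge\mu_3\alpha(\|s\|)$. Consider an efficient step with $u\le\sigma/R$ or $u\ge2R\sigma$. The second item of Lemma 6, applied at $u/2$, gives a feasible step of norm at most $\sqrt3u/2\le\|s\|$ whose second coordinate is $\varphi(u/2)\ge\varphi(u)/2$. Thus

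$$v\ge4b\,\varphi(u)>0 .$$

If $u\le\sigma/R$, then (5.1) with $\tau=u$ gives $w^2\le2\omega u^{1/4}\psi(u)\le2\omega\varphi(u)$. Hence $r(s)/a(s)\le L\omega/(4b)=(1-\mu_2)/4$, and (2.2) fails.

If $u\ge2R\sigma$, then $\varphi(u)=u^{1/2}$, and (5.2) with $\tau=u$ gives $w\ge2b^{3/2}u^{1/4}$. Since $v\le u^{1/2}$, we get $r(s)/a(s)\ge2Lb^3=2$, and (2.1) fails.

For efficient steps we have therefore shown that

$$\text{(2.1) implies }u<2R\sigma,\qquad\text{(2.2) implies }u>\sigma/R .\tag{5.4}$$

Now let $s$ be a GCP. It is efficient, by (3.2) in the second class and by Lemma 1 in the first. Hence $u<2R\sigma$. Since $R\ge8/\mu_3^2$ and $U\ge R^2\sigma$, it follows that

$$v\le u^{1/2}<\tfrac12\mu_3U^{1/2}.\tag{5.5}$$

By Lemma 6, the step $\bar s=(U,U^{1/2},U^{1/4})$ is feasible, and $\|\bar s\|\le\sqrt3U\le U^2$.

In the second class, $t\ge U^2$ would give $v\ge\mu_3a(\bar s)=\mu_3U^{1/2}$, contrary to (5.5). So (2.2) holds by (3.3), and (5.4) gives $u>\sigma/R$.

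In the first class, $\theta^A\ge U^2$ and the maximizing property in Lemma 1 would give

$$v\ge a(\bar s)-\frac{\|\bar s\|^2}{2\theta^A}\ge U^{1/2}-\tfrac32\ge\tfrac12U^{1/2},$$

again contrary to (5.5). So $\theta^A\ge\nu_2\theta^B$, where $d(\theta^B)$ is efficient and satisfies (2.2). By Lemma 1 and (5.4),

$$\sqrt3\,u\ge\|d(\theta^A)\|\ge\|d(\nu_2\theta^B)\|\ge\nu_2\|d(\theta^B)\|>\nu_2\sigma/R .$$

This proves (5.3). The intervals in (5.3) are disjoint because $\Lambda\ge4R^2/\nu_2$. □

A single query, on the other hand, reveals very little.

**Lemma 8** *For every convex query, $\Sigma$ is the union of three possibly empty sets, on each of which the answer is constant, and one of which has at most one element.*

**Proof.** Order the points of $\mathbf R^3$ by the lexicographic order of $(\Phi_1,\dots,\Phi_p,\|\cdot\|^2)$. We first note the following property: if $s\ne s'$ and $s$ is no worse than $s'$, then every point strictly between them is strictly better than $s'$. To see this, take the first component in which $s$ and $s'$ differ, or the last component if there is none. At an intermediate point, convexity makes all earlier components at most their values at $s'$. The chosen component is strictly smaller than at $s'$, by convexity in the first case and by strict convexity in the second. In particular, every nonempty compact convex set has a unique best point.

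Let $z$ be the best point of $K$, and $\zeta$ its first coordinate. If $\zeta=0$, then $z=0$ is the answer for every $\sigma$. Suppose that $\zeta>0$, and let $z_\sigma$ be the answer for $X_\sigma$. If $z_\sigma\ne z$, the points strictly between $z$ and $z_\sigma$ are better than $z_\sigma$, so none of them lies in $X_\sigma$. The third item of Lemma 6 then places $z_\sigma$ in the slab

$$S=\{s:\zeta/R<u<R\zeta\}.$$

The same is true if $z_\sigma=z$. Thus $z_\sigma$ is always the best point of $X_\sigma\cap S$.

By the first item of Lemma 6, $X_\sigma\cap S=K^-\cap S$ for all $\sigma\ge R^2\zeta$, and $X_\sigma\cap S=K^+\cap S$ for all $\sigma\le\zeta/R^2$. The answer is constant on each of these two ranges. As $\Lambda\ge R^4$, at most one element of $\Sigma$ lies strictly between them. □

**Theorem 9** *There is a constant $C$, depending only on the constants $\mu_i$ and $\nu_i$, with the following property. For every $\bar\kappa\ge C$, there are a convex quadratic model on $\mathbf R^3$, a radius $\Delta$ and a finite family of compact convex sets containing $x=0$ such that, in the Euclidean norm,*

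1. *for each set, $x$ is not critical and $\max\{\kappa_1,\kappa\}\le\bar\kappa$;*
2. *if a deterministic or randomized method knows the model and the family, makes at most $N$ convex queries, and for each set returns a GCP of either class with probability at least $1/2$, then*
$$N\ge\log_2\ln\bar\kappa-C .$$

**Proof.** Let $n_N$ be the largest number of sets $X_\sigma$ on which a deterministic method with at most $N$ queries can succeed. Lemma 7 gives $n_0\le1$. Lemma 8, applied to the first query, gives $n_N\le2n_{N-1}+1$. Hence $n_N<2^{N+1}$.

A randomized method as in the statement succeeds on at least $J/2$ sets in expectation, and therefore on at least $J/2$ sets for some outcome of its random choices. It follows that $N\ge\log_2J-2$.

To restore $\nu_4$, let $\eta=\nu_4/U^2$ and replace $X_\sigma$, $m$, $\Delta$ and $L$ by $\eta X_\sigma$, $\eta\,m(\cdot/\eta)$, $\eta\Delta$ and $L/\eta$. The gradient is unchanged, while steps, radii $t$, parameters $\theta$ and the values of $a$ and $r$ are all multiplied by $\eta$. The thresholds in (2.4) and (3.3) now equal $\nu_4=\eta U^2$. The GCPs of the scaled problem are thus exactly the scaled GCPs considered above, and convex queries correspond in the same way.

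For the scaled problem, $\kappa_1=LU^2$. For every admissible $\gamma$ we have $\alpha(\gamma)=\eta U^{1/2}$, and so $\kappa\le L(\nu_1/\nu_3)^2U^{7/2}$. Both are at most $L(\nu_1/\nu_3)^2\Lambda^{4J+4}$. Choose the largest $J$ for which this quantity does not exceed $\bar\kappa$. For large $\bar\kappa$ we have $J\ge\ln\bar\kappa/(8\ln\Lambda)$, and the theorem follows. □

Algorithms 1 and 2 are therefore optimal up to an additive constant when $L$ is known, and up to a lower-order term when it is not.

## 6 The Armijo condition without the second Goldstein condition

The purpose of (3.3) is to force a substantial decrease of the model. We now ask how many inexact projections this decrease costs by itself. Throughout the section, a curvature bound $L$ is known. The best decrease that it certifies within the initial radius is

$$D=\max\{a(s)-\tfrac12L\|s\|^2:\ s\text{ feasible},\ \|s\|\le\gamma\}.$$

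Lemma 1 gives $D\ge\frac12\alpha(1)\min\{1,\gamma,\alpha(1)/L\}$, so any fixed fraction of $D$ yields a Cauchy decrease estimate of the usual form.

Also by Lemma 1, the function $\alpha(t)/t^2$ decreases continuously and strictly from $\infty$ to $0$. There is thus a unique $T>0$ with $\alpha(T)=LT^2$. We put $\bar T=\min\{T,\gamma\}$. With each inexact projection $s(t)$ we associate

$$q=\frac{a(s(t))}{Lt},\qquad p=\sqrt{qt},\qquad\hat s(t)=\min\{1,q/t\}\,s(t).$$

Shortening the solution of a linearized subproblem in this way is a familiar device; see [3] and [10].

**Lemma 10** *We have $D\le\alpha(\bar T)\le LT^2$. Moreover, for $0<t\le\gamma$,*

$$\min\{p,q\}\le T\le\max\{p,q\}/\mu,\qquad m(x)-m(x+\hat s(t))\ge\tfrac12L\min\{p,q\}^2 .$$

**Proof.** Clearly $D\le\alpha(\gamma)$. A feasible step of norm at most $T$ has $a(s)\le\alpha(T)$. One of norm $\ell>T$ has $a(s)-\frac12L\ell^2\le LT\ell-\frac12L\ell^2\le\frac12LT^2$. Hence $D\le\alpha(T)$, which gives the first claim.

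Note that $a(s(t))=Lqt=Lp^2$. If $t\le T$, then $\mu LtT\le a(s(t))\le LT^2$, so $p\le T$ and $q\ge\mu T$. If $t\ge T$, then $\mu LT^2\le a(s(t))\le LtT$, so $q\le T$ and $p\ge\mu T$. This gives the bounds on $T$.

Finally, by (2.3), the decrease is at least $Lqt-\frac12Lt^2\ge\frac12Lp^2$ if $q\ge t$, and at least $Lq^2-\frac12Lq^2$ if $q<t$. □

When $\gamma=\min\{\nu_3\Delta,\nu_4\}$, every GCP of the second class achieves a fixed fraction of $D$. Indeed, its decrease is at least $\mu_1\mu_3\alpha(t)$. If $t\ge\bar T$, then $\alpha(t)\ge D$. If $t<\bar T$, then (2.2) holds, so $(1-\mu_2)\mu_3LtT\le\frac12Lt^2$ and $\alpha(t)\ge LtT\ge2(1-\mu_2)\mu_3D$.

The next algorithm reaches a fixed fraction of $D$ sooner, by using the values $a(s(t))$ instead of a pass or fail test. The reason is that $\ln(\alpha(t)/t^2)$, as a function of $\ln t$, has slopes between $-2$ and $-1$. Root finding under two-sided slope bounds was studied by Chernous'ko [6] and by Gal and Miranker [8], and the factor $4$ below corresponds to the contraction factor of [8] for these slopes. Here the values are inexact, the goal is a model decrease, and the lower bound must be realized by convex sets.

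**Algorithm 3**

**Step 0: initialization.** Compute $s(\gamma)$ with its $p$ and $q$. If $q\ge\gamma$, set $A=B=\gamma$. Otherwise set $A=q$ and $B=p$. Choose an integer $N\ge0$.

**Step 1: shrink the bracket.** As long as $A<B$, and at most $N$ times, compute $s(t)$ for $t=\sqrt{AB}$ and set
$$A\leftarrow\max\{A,\min\{p,q\}\},\qquad B\leftarrow\min\{B,\max\{p,q\}\}.$$

**Step 2: select a step.** Among the steps $\hat s(t)$ obtained so far, let $\hat s$ be one with the lowest model value.

**Step 3 (optional): compute an Armijo step.** Set $s^A=s(c\min\{A,B\})$, where $c=\min\{1,2(1-\mu_1)\mu\}$.

**Theorem 11** *Assume that $L$ is a known curvature bound and that $\kappa\ge1$. Then, in any norm,*

$$m(x)-m(x+\hat s)\ge\tfrac12\mu^3\,\kappa^{-4^{-N}}D .\tag{6.1}$$

*Moreover, $s^A$ satisfies (3.1) and (3.2) with $\mu_3=\mu$, and*

$$m(x)-m(x+s^A)\ge c\,\mu_1\mu^3\,\kappa^{-4^{-N}/2}D .\tag{6.2}$$

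**Proof.** After Step 0 we have $B\le\gamma$ and $B/A\le(\kappa/\mu)^{1/2}$. Since $B$ never increases, all radii used are at most $\gamma$.

Consider one pass through Step 1, with new values $A'$ and $B'$. If $q\ge t$, then $A'\ge p=\sqrt{qt}$ and $B'=\min\{B,q\}\le\sqrt{Bq}$, so $B'/A'\le\sqrt{B/t}$. If $q<t$, then $B'\le\sqrt{qt}$ and $A'=\max\{A,q\}\ge\sqrt{Aq}$, so $B'/A'\le\sqrt{t/A}$. In both cases

$$B'/A'\le(B/A)^{1/4}.$$

At the end of Step 1 we therefore have

$$\min\{A,B\}\ge\delta B,\qquad\text{where }\delta=\mu^{1/2}\kappa^{-4^{-N}/2}.\tag{6.3}$$

If $q\ge\gamma$ in Step 0, Lemma 10 gives a decrease of at least $\frac12Lp^2=\frac12a(s(\gamma))\ge\frac12\mu D$. Otherwise, $A$ is one of the numbers $\min\{p,q\}$ and $B$ is one of the numbers $\max\{p,q\}$. Lemma 10 and (6.3) then give a decrease of at least

$$\tfrac12LA^2\ge\tfrac12\delta^2\mu^2LT^2\ge\tfrac12\delta^2\mu^2D .$$

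This proves (6.1).

In both cases $A\le T$ and $\mu\bar T\le B\le\gamma$. The radius $t=c\min\{A,B\}$ thus satisfies $c\delta\mu\bar T\le t\le c\bar T$. Hence $a(s^A)\ge\mu LtT\ge\mu Lt^2/c$, and

$$r(s^A)\le\tfrac12Lt^2\le\frac{c}{2\mu}\,a(s^A)\le(1-\mu_1)\,a(s^A).$$

Together with (3.4), this gives (3.1) and (3.2). The decrease is at least $\mu_1\mu\,\alpha(t)\ge\mu_1\mu\,(t/\bar T)\,\alpha(\bar T)\ge c\mu_1\mu^2\delta D$, which implies (6.2). □

The number $\tilde\kappa=L\gamma^2/a(s(\gamma))$ lies in $[\kappa,\kappa/\mu]$ and is available in Step 0. The choice $N=\lceil\log_4\log_2\max\{2,\tilde\kappa\}\rceil$ makes $\kappa^{-4^{-N}}\ge\frac12$. An Armijo step achieving a fixed fraction of $D$ thus costs $\frac12\log_2\ln\kappa+O(1)$ inexact projections, asymptotically half of what Theorem 9 demands for a GCP.

Our last result shows that the exponent in (6.1) is exact for every $N$.

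**Theorem 12** *Use the $\ell_\infty$-norm on $\mathbf R^2$, and let $x=0$, $\gamma=L=1$, $m(u,v)=-v+\frac12u^2$ and $\kappa\ge1$. Consider a deterministic method that always returns a feasible step, is given $m$, $\kappa$ and $s(\gamma)$, and otherwise accesses $X$ only through at most $N$ further steps $s(t)$ with radii of its choice. Then there are a convex polygon $X$ with scaled curvature $\kappa$, and answers $s(t)$ of accuracy $\mu=1$, for which the returned step decreases the model by at most $72\,\kappa^{-4^{-N}}D$.*

**Proof.** All measures below are non-negative and finitely supported in $(0,1]$. The *moment* of a measure $\pi$ is $\int\tau\,d\pi(\tau)$. Define

$$f_\pi(u)=\int\min\{u,\tau\}\,d\pi(\tau),\qquad X(\pi)=\{(u,v):0\le u\le1,\ 0\le v\le f_\pi(u)\}.$$

The function $f_\pi$ is concave, nondecreasing and piecewise linear. We use sets $X(\pi)$ for which $\pi$ has mass $\kappa^{-1/2}$ and moment $1/\kappa$. On such a set $\|s\|=u$, and $\alpha(1)=1/\kappa$. The answer to a radius $t\le1$ is $(t,f_\pi(t))$, which has accuracy one. Larger radii receive the answer $s(1)=(1,1/\kappa)$ and carry no information. Moreover, $D$ is the largest model decrease on the set. We may therefore assume that $\kappa^{4^{-N}}>72$.

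For $0<A\le B$, let $I(A,B)=[A^2/B,\,B^2/A]$, and let $\mathcal M(A,B)$ be the set of measures on this interval with mass $B$ and moment $B^2$. Suppose that a measure $\pi$ is supported on the two ends of $I(A,B)$ and has mass at most $B$ and moment at most $B^2$. Then it has mass at most $A$ at the right end, so

$$f_\pi(u)\le A^2+Au\qquad(u\ge0).\tag{6.4}$$

We answer the queries while maintaining numbers $A$, $B$ and a measure $\pi_0$ such that

- $\pi_0$ satisfies (6.4);
- for every $\pi\in\mathcal M(A,B)$, the measure $\pi_0+\pi$ has mass $\kappa^{-1/2}$ and moment $1/\kappa$, and agrees with all the answers given so far.

Initially $A=1/\kappa$, $B=\kappa^{-1/2}$ and $\pi_0=0$, so that $I(A,B)=[\kappa^{-3/2},1]$. Suppose that $B\ge2A$ and that the radius $t$ is queried. Put $G=\sqrt{AB}$.

If $t\le G$, set $A'=\sqrt{GB}$ and $B'=B$, and keep $\pi_0$. Then $A'\ge A$ and $I(A',B')\subseteq I(A,B)\cap[t,\infty)$. Thus $f_\pi(t)=Bt$ for all $\pi\in\mathcal M(A',B')$, and these measures give a common answer.

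If $t>G$, set $A'=2A$ and $B'=\sqrt{AG}$. Add to $\pi_0$ the measure on the two ends of $I(A,B)$ with mass $B-B'$ and moment $B^2-B'^2$. It exists because its mean $B+B'$ lies in $[B,2B]\subseteq I(A,B)$. By (6.4), the new $\pi_0$ satisfies

$$f_{\pi_0}(u)\le2(A^2+Au)\le A'^2+A'u .$$

Also $I(A',B')\subseteq I(A,B)\cap(0,t]$. For every $\pi\in\mathcal M(A',B')$, the sum of $\pi$ and the added measure therefore lies in $\mathcal M(A,B)$, and $f_\pi(t)=B'^2$. Again there is a common answer, consistent with the earlier ones.

In both cases the ratio $\rho=B/A$ becomes $\rho'\ge\frac12\rho^{1/4}$, that is, $2^{4/3}\rho'\ge(2^{4/3}\rho)^{1/4}$. Initially $\rho=\kappa^{1/2}$. Hence, before and after each of the $N$ queries,

$$\rho\ge\tfrac13\,\kappa^{4^{-N}/2}>2,$$

which also shows that all the updates are well defined.

When the method stops, consider two members of $\mathcal M(A,B)$: the measure $\pi^-$ supported on the ends of $I(A,B)$, and the measure $\pi^+$ concentrated at $B$. The method returns the same step $(u,v)$ for $X(\pi_0+\pi^-)$ and for $X(\pi_0+\pi^+)$. Feasibility for the first set and (6.4) give

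$$v-\tfrac12u^2\le2A^2+2Au-\tfrac12u^2\le4A^2 .$$

The second set contains $(B,B^2)$, so $D\ge\frac12B^2$ for that set. There, the decrease achieved is at most $8D/\rho^2\le72\,\kappa^{-4^{-N}}D$. □

## 7 Conclusions

We have sharpened the finiteness theorems of [15] to optimal counts. With a known curvature bound, the worst-case number of projections for a GCP is the binary logarithm of the logarithm of the scaled curvature, up to an additive constant. This holds for the first class when $\nu_2<1$, and for the second when $\mu_3<\mu$. Neither randomization nor the exact solution of arbitrary convex programs over $X$ lowers it by more than a constant.

Algorithms 1 and 2 meet the original Goldstein-type conditions. Every result of [16] and [7] that uses the Cauchy point only through these conditions thus applies to them. Algorithm 2 needs no restricted path, and it terminates without any Lipschitz assumption.

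Section 6 gives a quantitative reason for preferring the Armijo condition when projections are inexact and a curvature bound is known: a fixed fraction of the decrease $D$ costs asymptotically half as many projections as a GCP. The step of Algorithm 3 need not satisfy (3.3), and we make no claim about its identification of active constraints.

We do not know whether randomization improves the exponent in Theorem 12, nor whether the cost of Algorithm 2 is optimal as $\mu_3$ tends to $\mu$. All the bounds are for the worst case in exact arithmetic, and the algorithms have not been tested numerically.

## References

[1] J. L. Bentley and A. C.-C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5(3):82–87, 1976.

[2] D. P. Bertsekas. On the Goldstein-Levitin-Polyak gradient projection method. *IEEE Transactions on Automatic Control*, 21:174–184, 1976.

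[3] R. H. Byrd, N. I. M. Gould, J. Nocedal, and R. A. Waltz. On the convergence of successive linear-quadratic programming algorithms. *SIAM Journal on Optimization*, 16(2):471–489, 2005.

[4] P. H. Calamai and J. J. Moré. Projected gradient methods for linearly constrained problems. *Mathematical Programming*, 39:93–116, 1987.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint. An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity. *IMA Journal of Numerical Analysis*, 32(4):1662–1695, 2012.

[6] F. L. Chernous'ko. An optimal algorithm for finding the roots of an approximately computed function. *USSR Computational Mathematics and Mathematical Physics*, 8(4):1–23, 1968.

[7] A. R. Conn, N. I. M. Gould, A. Sartenaer, and Ph. L. Toint. Global convergence of a class of trust region algorithms for optimization using inexact projections on convex constraints. *SIAM Journal on Optimization*, 3(1):164–221, 1993.

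[8] S. Gal and W. L. Miranker. Optimal sequential and parallel search for finding a root. *Journal of Combinatorial Theory, Series A*, 23(1):1–14, 1977.

[9] H. Hamaguchi, N. Marumo, and A. Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.

[10] J. N. Kolzenburg and P. Richtárik. An adaptive short-step variant of BroxGD with linear convergence under quadratic growth. arXiv:2611.11354, 2026.

[11] J. J. Moré. Trust regions and projected gradients. In M. Iri and K. Yajima, editors, *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences 113, pages 1–13. Springer, Berlin, 1988.

[12] A. Neumaier and M. Kimiaei. An improvement of the Goldstein line search. Preprint, Optimization Online, 2023.

[13] I. F. D. Oliveira and R. H. C. Takahashi. Efficient solvers for Armijo's backtracking problem. arXiv:2110.14072, 2021.

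[14] P. Richtárik, K. Gruntkowska, and H. Li. Broximal gradient descent: a projection-free sister of projected gradient descent. arXiv:2605.08850, 2026.

[15] A. Sartenaer. Armijo-type condition for the determination of a Generalized Cauchy Point in trust region algorithms using exact or inexact projections on convex constraints. Report 92/13, Department of Mathematics, FUNDP, Namur, Belgium, 1993.

[16] Ph. L. Toint. Global convergence of a class of trust region methods for nonconvex minimization in Hilbert space. *IMA Journal of Numerical Analysis*, 8:231–252, 1988.
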